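\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\begin{center}
{\Large\textbf{A Non-Negative Multilevel Identity: Exact Simulation and\\[2pt] Normalizing Constant Estimation under H\"ormander's Condition}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider partially observed diffusions whose noise may be degenerate. We assume a quantitative parabolic H\"ormander condition with brackets of weight at most $s$, coefficients of class $C^{s+2}$, and a known function of Lyapunov type that controls both. We construct a multilevel decomposition of the transition kernel in which every increment is a non-negative measure. It yields an algorithm that samples the diffusion exactly, in any dimension, from point evaluations of the coefficients and with a finite expected number of real-number operations. For observation densities bounded above and below, we obtain an estimate of the normalizing constant that is positive, is unbiased for the undiscretized model, and has mean square error $\mathcal{O}(\varepsilon^2)$ at expected cost $\mathcal{O}(\varepsilon^{-2})$. On the torus, under a mixing condition, its relative variance grows at most linearly in time. The results are theoretical: the constants in the algorithm are shown to exist but are not evaluated.
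\end{abstract}

\section{Introduction}

We study the marginal likelihood, or normalizing constant, of a diffusion that is observed with noise at discrete times. An estimate of this quantity can be used in particle Markov chain Monte Carlo \cite{adh} if it is both unbiased and non-negative. Multilevel methods make it hard to have both properties, because they add up differences between discretizations.

The difficulty is explicit in the work of Jasra, Kamatani, Osei and Zhou \cite{jkoz}. For uniformly elliptic diffusions they give two multilevel estimates, each with mean square error (MSE) $\mathcal{O}(\varepsilon^2)$ at cost $\mathcal{O}(\varepsilon^{-2.5})$. One is unbiased for the discretized model but can be negative. The other is non-negative but biased. Randomizing the level \cite{rg,chada,jly} removes the discretization bias, but the increments remain signed. Jacob and Thiery \cite{jt} proved that no procedure turns arbitrary signed unbiased estimates into non-negative ones.

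The problem disappears if the diffusion can be sampled exactly. Methods based on Girsanov's theorem \cite{br,ccrz} do this when there is a tractable reference process with the same noise. Blanchet and Zhang \cite{bz} treated multivariate elliptic diffusions, at infinite expected cost. The closest result to ours is the recent one of Blanchet, Jin and Liu \cite{bjl}. They obtain finite expected cost for uniformly elliptic diffusions with bounded coefficients and bounded continuous first derivatives. Their method compares the transition density with a Gaussian kernel, through the parametrix expansion.

Many models in statistics are not elliptic, because the noise acts on some coordinates only and the drift carries it to the others \cite{ibg}. Under H\"ormander's condition there is still a transition density. However, it need not be close to Gaussian at any scale, and it may vanish on an open set that depends on the coefficients. We know of no earlier exact sampler with finite expected cost for this class.

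In this article we give one, under Assumption \ref{ass:main} below. Brackets of any fixed order are allowed, including brackets with the drift. The coefficients may grow faster than linearly, subject to a Lyapunov condition. The number of derivatives required does not depend on the dimension. In the elliptic case we need three derivatives where \cite{bjl} needs one, and we do not treat bridges. We also show that an absolutely continuous law is necessary for a sampler that tolerates small perturbations of the model.

The idea is to remove a little mass from each level of a stochastic Taylor scheme, so that each level dominates the one before it. Several ingredients come from earlier work. Passing to a free nilpotent group goes back to Rothschild and Stein \cite{rs}. Absorbing a local error into a change of the noise is the idea of Davie's couplings \cite{davie}. Refining a scheme at a randomly chosen place is used in \cite{ab}, and monotone approximation underlies Bernoulli factories \cite{np}. We use the series method \cite{devroye} and Huber's factory \cite{huber} as subroutines.

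Section \ref{sec:setup} describes the model and the scheme. Section \ref{sec:ml} gives the multilevel identity and the algorithm. The main theorems are in Section \ref{sec:theo} and examples are in Section \ref{sec:ex}. The appendix contains the technical proofs.

\section{Set Up}\label{sec:setup}

\subsection{Model}

Let $W$ be an $m$-dimensional Brownian motion and consider
\begin{equation}\label{eq:sde}
dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0=x_0\in\bbR^d,
\end{equation}
with transition kernels $Q_t$. Let $V_1,\dots,V_m$ be the columns of $b$, and let $V_0=a-\frac12\sum_{i\ge1}(\nabla V_i)V_i$. Give the index $0$ weight $2$ and the indices $1,\dots,m$ weight $1$. The weight $|w|$ of a word $w$ in these indices is the sum of the weights of its letters. Let $\mathcal{B}_s$ be the family of Lie brackets
\begin{equation}\label{eq:br}
[V_{i_1},[V_{i_2},\dots,[V_{i_{k-1}},V_{i_k}]\dots]],\qquad k\ge1,\quad i_k\neq0,
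\end{equation}
for which $|i_1\cdots i_k|\le s$.

\begin{ass}\label{ass:main}
There are an integer $s\ge1$, a constant $K\ge1$ and a measurable function $H:\bbR^d\to[1,\infty)$, with $H(x')\le KH(x)$ whenever $|x'-x|\le2$, such that:
\begin{itemize}
\item[{\rm(i)}] {\bf regularity}: $a,b\in C^{s+2}$, and their partial derivatives of orders $0,\dots,s+2$ at $x$ are bounded by $H(x)$;
\item[{\rm(ii)}] {\bf H\"ormander condition}: $\sum_{V\in\mathcal{B}_s}\langle V(x),e\rangle^2\ge1/H(x)$ for all $x$ and all unit vectors $e$;
\item[{\rm(iii)}] {\bf moments}: the solution does not explode, and for each $q\ge1$ there is $\lambda_q\ge0$ with $Q_tH^q\le e^{\lambda_qt}H^q$ for all $t\ge0$.
\end{itemize}
\end{ass}

Ellipticity is the case $s=1$. If $H$ is $C^2$ and tends to infinity, then (iii) follows from $\mathcal{A}H^q\le\lambda_qH^q$, where $\mathcal{A}$ is the generator of \eqref{eq:sde}.

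Observations $y_1,y_2,\dots$ arrive at integer times. They are conditionally independent given $X$, with densities $G(X_k,y_k)$. The normalizing constant is
\[
p(y_{1:n})=\bbE\Big[\prod_{k=1}^nG(X_k,y_k)\Big].
\]

We measure cost in the real-number model, as in \cite{bjl}. Arithmetic, comparisons, square roots, $\exp$, $\log$, uniform random variables and evaluations of $a$, $b$ and $H$ have unit cost. The algorithm is given $K$ and finitely many constants that depend only on $(d,m,s)$.

\subsection{Approximation}

Set $r=s+2$. Let $\mathbb{T}$ be the algebra generated by non-commuting symbols $e_0,\dots,e_m$, in which words of weight greater than $r$ are zero. We write $S_w$ for the coefficient of the word $w$ in $S\in\mathbb{T}$. The dilation $\delta_\lambda$ multiplies $S_w$ by $\lambda^{|w|}$. Let $\fn\subset\mathbb{T}$ be the span of the brackets \eqref{eq:br}, formed with the $e_i$ in place of the $V_i$. Fix a basis of such brackets, with weights $\omega_1,\dots,\omega_D$. We identify $\fn$ with $\bbR^D$ and put $\nu=\sum_j\omega_j$.

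The iterated Stratonovich integrals of $(t,W_t)$ are the coefficients of the solution of
\[
d\mathbf{S}_t=\mathbf{S}_t\Big(e_0\,dt+\sum_{i\ge1}e_i\circ dW^i_t\Big),\qquad \mathbf{S}_0=1 .
\]
One can write $\mathbf{S}_t=e^{te_0}e^{Z_t}$ with $Z_t\in\fn$. The variable $Z_1$ has a density $g$ that depends only on $(m,s)$; see Lemma \ref{lem:g}. Put $S(z)=e^{e_0}e^z$.

For a word $w=i_1\cdots i_k$ of weight at most $r$, let $V_w=V_{i_1}\cdots V_{i_k}\mathrm{Id}$, where the fields act as differential operators. This is a polynomial in the derivatives of $a$ and $b$ of order at most $r-1$. Let $V_w^t$ be the same polynomial with each derivative replaced by a forward difference of mesh $t^r$. One step of length $t$ of the scheme is
\[
\Phi_t(x,z)=x+\sum_{1\le|w|\le r}t^{|w|/2}S_w(z)V^t_w(x).
\]

We also need a heavy-tailed density on $\fn$. With $\|z\|=\max_j|z_j|^{1/\omega_j}$, let
\[
\phi(z)=\frac{\max(1,\|z\|)^{-\nu-1}}{2^D(\nu+1)} .
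\]
It is Lipschitz and at most $1$. It is the density of $\delta_{1/U}U'$, where $U$ and $U'$ are independent and uniform on $(0,1)$ and $[-1,1]^D$. Finally, set
\[
\mu_t=(g-t^{5/4}\phi)^+ .
\]
Let $\Pi_t(x,\cdot)$ and $M_t(x,\cdot)$ be the images of $g(z)dz$ and $\mu_t(z)dz$ under $\Phi_t(x,\cdot)$. Thus $\Pi_t$ is a Markov kernel, and $M_t\le\Pi_t$ is the same kernel with a little mass removed.

\section{A Multilevel Method without Signs}\label{sec:ml}

\subsection{Coupled Kernel}

A \emph{trial} for a sub-probability measure $\mu$ is a procedure that either fails or returns a point, and that returns a point of $A$ with probability $\mu(A)$.

The construction uses integers $B\ge16$ and $q\ge1$, and a number $t_0\le(2B)^{-4}$. Consecutive levels have step sizes in the ratio $B$. For a centre $\bar x\in\bbR^d$ put
\[
\tau(\bar x)=t_0K^{-4q}H(\bar x)^{-q}.
\]
Call $(x,t)$ \emph{admissible} if $0<t\le\tau(\bar x)$ and $|x-\bar x|+2Bt^{1/4}\le1$. Since $B\ge16$,
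\begin{equation}\label{eq:hered}
(x,t)\text{ admissible and }|x'-x|\le B(t/B)^{1/4}\quad\Longrightarrow\quad(x',t/B)\text{ admissible}.
\end{equation}
The main step is the following result, which is proved in Appendix \ref{app:local}.

\begin{prop}\label{prop:local}
Suppose Assumption \ref{ass:main} holds. There are $B,q,t_0$ and $C$, depending only on $(d,m,s)$, such that for every $\bar x$ and every admissible $(x,t)$:
\begin{itemize}
\item[{\rm(a)}] $M_t(x,\cdot)$ has mass at least $1-t^{5/4}$, is carried by the closed ball of radius $t^{1/4}$ about $x$, and has a trial of expected cost at most $C$;
\item[{\rm(b)}] the increment $\Delta_t(x,\cdot)=M_{t/B}^B(x,\cdot)-M_t(x,\cdot)$ is a non-negative measure, and $t^{-9/8}\Delta_t(x,\cdot)$ has a trial of expected cost at most $Ct^{-1/16}$.
\end{itemize}
\end{prop}

\subsection{Identity and Algorithm}

Fix $\bar x$ and $0<\tau\le\tau(\bar x)$, and put $\tau_l=\tau B^{-l}$. For $l\ge0$ and $\mathbf{i}=(i_1,\dots,i_l)\in\{0,\dots,B-1\}^l$, let
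\[
\sigma(\mathbf{i})=i_1\tau_1+\dots+i_l\tau_l+\tau_l\in(0,\tau].
\]

\begin{prop}\label{prop:id}
Suppose Assumption \ref{ass:main} holds. Then $M_\tau(\bar x,\cdot)\le Q_\tau(\bar x,\cdot)$ and
\begin{equation}\label{eq:id}
Q_\tau(\bar x,\cdot)=M_\tau(\bar x,\cdot)+\sum_{l\ge0}\sum_{\mathbf{i}}\big(M_{\tau_1}^{i_1}\cdots M_{\tau_l}^{i_l}\,\Delta_{\tau_l}\,Q_{\tau-\sigma(\mathbf{i})}\big)(\bar x,\cdot).
\end{equation}
Every factor $M$ or $\Delta$ is evaluated at an admissible pair, so all terms are non-negative.
\end{prop}

\begin{proof}
By Proposition \ref{prop:local} and \eqref{eq:hered}, induction on $J$ gives
\[
M_t(x,\cdot)\le\big(\Pi_{t/B^J}\big)^{B^J}(x,\cdot)\qquad\text{for all admissible }(x,t).
\]
The increment under $\Pi_h(x,\cdot)$ has mean $ha(x)+\mathcal{O}(h^{3/2})$, second moment $h\,b(x)b(x)^T+\mathcal{O}(h^{3/2})$ and third absolute moment $\mathcal{O}(h^{3/2})$, locally uniformly in $x$. As \eqref{eq:sde} is well posed, these conditions imply weak convergence of the chain to the diffusion \cite[Theorem 11.2.3]{sv}. So the right side converges weakly to $Q_t(x,\cdot)$. Hence, at admissible pairs, $R_t=Q_t-M_t$ is non-negative and has mass at most $t^{5/4}$.

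Expand $Q_t=(M_{t/B}+R_{t/B})^B$ according to the first factor $R_{t/B}$. This gives
\[
R_t=\Delta_t+\sum_{i=0}^{B-1}M_{t/B}^i\,R_{t/B}\,Q_{(B-1-i)t/B}.
\]
Apply this $J$ times, starting from $(\bar x,\tau)$. Admissibility is preserved by \eqref{eq:hered}. We obtain the terms of \eqref{eq:id} with $l<J$, and a remainder of mass at most $B^J\tau_J^{5/4}$, which tends to zero.
\end{proof}

We sample the terms of \eqref{eq:id} up to their last factor $Q$, which is left for later. Put
\[
\mathcal{K}=1+\sum_{l\ge0}B^l\tau_l^{9/8}=1+\frac{\tau^{9/8}}{1-B^{-1/8}}\le2 .
\]
The procedure $\mathbf{Step}(\bar x,\tau)$ repeats the following attempt until it succeeds.
\begin{itemize}
\item[(i)] With probability $1/\mathcal{K}$, run the trial for $M_\tau(\bar x,\cdot)$. If it returns $\xi$, output $(\tau,\xi)$.
\item[(ii)] Otherwise, choose $l\ge0$ with probability proportional to $B^l\tau_l^{9/8}$, and choose $\mathbf{i}$ uniformly. Starting from $\bar x$, run in succession the trials for the factors of $M_{\tau_1}^{i_1}\cdots M_{\tau_l}^{i_l}(\tau_l^{-9/8}\Delta_{\tau_l})$. If none fails and the last returns $\xi$, output $(\sigma(\mathbf{i}),\xi)$.
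\end{itemize}

The {\bf exact sampler} for $Q_T(x,\cdot)$ starts from $(T_0,\xi_0)=(0,x)$. While $T_k<T$, it sets
\[
\tau^{(k)}=\min\{T-T_k,\tau(\xi_k)\},\qquad(\sigma,\xi_{k+1})=\mathbf{Step}(\xi_k,\tau^{(k)}),\qquad T_{k+1}=T_k+\sigma .
\]
It returns $\xi_k$ when $T_k=T$.

\subsection{Estimation of Normalizing Constants}

Run the bootstrap particle filter with $N$ particles and multinomial resampling, and use the exact sampler to move each particle. If $X_k^1,\dots,X_k^N$ are the particles at time $k$ before resampling, the estimate is
\[
\widehat p^{\,N}(y_{1:n})=\prod_{k=1}^n\Big(\frac1N\sum_{i=1}^NG(X_k^i,y_k)\Big).
\]

\section{Theoretical Results}\label{sec:theo}

\subsection{Main Theorems}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{ass:main} holds. For every $x\in\bbR^d$ and $T>0$, the exact sampler terminates almost surely and its output has law $Q_T(x,\cdot)$. Its expected cost is at most
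\[
Ce^{(\lambda_q+4)T}H(x)^q,
\]
where $q$ depends only on $(d,m,s)$ and $C$ only on $(d,m,s,K)$. If $H$ is bounded, restarting at integer times gives expected cost $\mathcal{O}(1+T)$.
\end{theorem}

\begin{proof}
\textbf{One step.} The terms of \eqref{eq:id} have total mass one, so an attempt succeeds with probability exactly $1/\mathcal{K}\ge1/2$. The output $(\sigma,\xi)$ therefore satisfies
\begin{equation}\label{eq:mart}
\bbE[Q_{\tau-\sigma}\varphi(\xi)]=Q_\tau\varphi(\bar x)
\end{equation}
for bounded measurable $\varphi$. It comes from branch (ii) with probability at most $\tau^{5/4}$. Since $\Delta_t\le M_{t/B}^B$, we always have $|\xi-\bar x|\le1$. The expected cost of an attempt is at most
\[
C+C\sum_{l\ge0}B^l\tau_l^{9/8}\big(Bl+\tau_l^{-1/16}\big),
\]
which is bounded uniformly in $(\bar x,\tau)$. The same is then true of $\mathbf{Step}$.

\textbf{Number of steps.} Put $\lambda=\lambda_q+4$. We have $M_\tau\le Q_\tau$ at $\bar x$, $K^q\tau^{1/4}\le1$ and $e^{-4\tau}\le1-2\tau$. Hence
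\[
\bbE[e^{-\lambda\sigma}H(\xi)^q]\le e^{-\lambda\tau}Q_\tau H^q(\bar x)+\tau^{5/4}K^qH(\bar x)^q\le(1-\tau)H(\bar x)^q .
\]
Summing over the steps of the sampler gives
\[
\bbE\Big[\sum_k\tau^{(k)}e^{-\lambda T_k}H(\xi_k)^q\Big]\le H(x)^q .
\]
A step with $\tau^{(k)}=\tau(\xi_k)$ contributes at least $t_0K^{-4q}e^{-\lambda T}$ to this sum. Any other step ends the run with conditional probability at least $1/2$. So the expected number of steps is at most $2+t_0^{-1}K^{4q}e^{\lambda T}H(x)^q$. This proves termination and the cost bounds.

\textbf{Law.} By \eqref{eq:mart}, $Q_{T-T_k}\varphi(\xi_k)$ is a bounded martingale. It starts at $Q_T\varphi(x)$ and ends at the value of $\varphi$ at the output.
\end{proof}

\begin{theorem}\label{thm:nc}
Suppose Assumption \ref{ass:main} holds. Let $G$ be measurable, with $c^{-1}\le G(\cdot,y_k)\le c$ for all $k$, and let each evaluation of $G$ have unit cost.
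\begin{itemize}
\item[{\rm(a)}] The estimate $\widehat p^{\,N}(y_{1:n})$ is positive and has mean $p(y_{1:n})$. Its variance is at most $C(n)/N$ and its expected cost is at most $C(n)N$.
\item[{\rm(b)}] Suppose also that $a,b,G$ are periodic in $x$ and that $H$ is constant. Suppose that, on the torus, $Q_{k_0}(x,\cdot)\le\beta Q_{k_0}(x',\cdot)$ for some integer $k_0\ge1$, some $\beta$ and all $x,x'$. Then there is $C$, independent of $n$, such that the expected cost is at most $CnN$ and
\[
\bbE\Big[\Big(\frac{\widehat p^{\,N}(y_{1:n})}{p(y_{1:n})}-1\Big)^2\Big]\le\frac{Cn}{N}\qquad\text{for }N\ge Cn .
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, the particles have the law of the bootstrap filter with transition kernel $Q_1$. For bounded potentials its normalizing constant estimate is unbiased, with variance at most $C(n)/N$ \cite{delmoral}. Under the conditions of (b), the displayed bound is the variance theorem of \cite{cdg}.

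It remains to bound the cost. Resampling can be done at cost $\mathcal{O}(N)$, and it multiplies the expected average of $H^q$ over the particles by at most $c^2$. Propagation multiplies this average by at most $e^{\lambda_q}$. Now apply Theorem \ref{thm:main} to each particle. In case (b) the average is constant.
\end{proof}

For fixed $n$, an MSE of $\mathcal{O}(\varepsilon^2)$ therefore costs $\mathcal{O}(\varepsilon^{-2})$. In case (b), a relative MSE of $\mathcal{O}(\varepsilon^2)$ costs $\mathcal{O}(n^2\varepsilon^{-2})$. The number of particles is then linear in time, which is the scaling that \cite{jkoz} conjectured for its own estimate. Since the particle system has exactly the ideal law, particle Markov chain Monte Carlo built on it targets the undiscretized posterior.

\subsection{Non-Degeneracy Is Needed}

The next result holds for any cost and even allows non-negative random weights. Its proof adapts the perturbation argument of \cite{jt}. For $\psi\in C_c^\infty(\bbR^d)$, let $X^\psi$ solve \eqref{eq:sde} with the extra term $\psi(X_t)\,dW'_t$, where $W'$ is an independent $d$-dimensional Brownian motion.

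\begin{theorem}\label{thm:nec}
Let $a,b$ be smooth with bounded derivatives of all positive orders, and let $(a(x_0),b(x_0))\ne0$. Consider an algorithm that evaluates $(a,b,\psi)$ at an almost surely finite number of points, and returns a weight $\varpi\ge0$ and a point $\xi$. Suppose that
\[
\bbE[\varpi 1_A(\xi)]=\bbP(X_T^\psi\in A)\qquad\text{for all Borel }A
\]
holds for $\psi=0$, and for all sufficiently small multiples of each element of $C_c^\infty(\bbR^d)$. Then $Q_T(x_0,\cdot)$ is absolutely continuous.
\end{theorem}

\begin{proof}
Suppose that $A$ is Lebesgue null and $Q_T(x_0,A)=3\alpha>0$. Run the algorithm with $\psi=0$, and let $F$ be the finite set of points that it evaluates. For all but countably many $\varrho$, the set $F$ almost surely misses the sphere of radius $\varrho$ about $x_0$. The path of $X$ is almost surely not constant. So we can choose such a $\varrho$ with $\bbP(\sup_{t\le T}|X_t-x_0|>\varrho)>1-\alpha$. By dominated convergence, the sphere has a neighbourhood $O$ with $\bbE[\varpi;F\cap O\ne\emptyset]<\alpha$.

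Take $\psi$ supported in $O$ and positive on the sphere. Multiply it by a constant so small that the algorithm is valid for $\psi$ and $X^\psi$ crosses the sphere before time $T$ with probability greater than $1-\alpha$. On this event the path spends positive time where the noise has full rank, so the Malliavin matrix of $X_T^\psi$ is invertible. The law of $X_T^\psi$ restricted to the event of invertibility is absolutely continuous \cite{bh}. Hence $\bbP(X_T^\psi\in A)<\alpha$.

With the same random numbers, the runs for $0$ and $\psi$ coincide when $F\cap O=\emptyset$. As the weights are non-negative,
\[
\bbP(X_T^\psi\in A)\ge\bbE[\varpi1_A(\xi);F\cap O=\emptyset]>2\alpha .
\]
This is a contradiction.
\end{proof}

\section{Examples}\label{sec:ex}

The following degenerate models satisfy Assumption \ref{ass:main}. We report no simulations. The constants in the construction grow quickly with $(d,m,s)$, and we do not claim that the algorithm is practical in this form.

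\paragraph{Langevin Dynamics.} Let $dx=v\,dt$ and $dv=-(\nabla U(x)+v)\,dt+\Sigma(x,v)\,dW$. Let $U\ge0$ be a polynomial that is comparable to a positive power of $|x|$ at infinity. Let $\Sigma$ be uniformly invertible and $C^5$, with bounded derivatives of orders $0$ to $5$. The fields $V_i$ and $[V_0,V_i]$ span the state space, so $s=3$. For $H$ one can take a multiple of a large power of $1+U(x)+|v|^2/2$.

\paragraph{FitzHugh--Nagumo Model.} Let $dx_1=c_1(x_1-x_1^3-x_2)\,dt$ and $dx_2=(c_2x_1-x_2+c_3)\,dt+c_4\,dW$, with $c_1,c_4>0$. Again $s=3$, and $H$ can be a multiple of $(1+|x|^2)^2$.

\paragraph{Active Brownian Particle.} Let $dx_1=\cos x_3\,dt$, $dx_2=\sin x_3\,dt$ and $dx_3=dW$. The fields $V_1$, $[V_0,V_1]$ and $[V_1,[V_0,V_1]]$ are orthonormal, so $s=4$ and $H$ is constant. The position $(x_1,x_2)$ moves at unit speed, so the transition density vanishes on an open set.

\appendix

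\section{The Reference Law}

In this section constants depend only on $(m,s)$ and on the exponents shown.

\subsection{Computation of the Density}

\begin{lem}\label{lem:g}
The variable $Z_1$ has a density $g$ in the Schwartz class. For each $\gamma>0$ and all $\eta\in(0,1]$, the ratio $g(z)/\phi(z)$ can be computed to within $\eta$ at cost at most $C_\gamma\eta^{-\gamma}$, uniformly in $z$.
\end{lem}

\begin{proof}
Differentiating $e^{Z_t}=e^{-te_0}\mathbf{S}_t$ gives
\[
dZ_t=U_0(Z_t)\,dt+\sum_{i\ge1}U_i(Z_t)\circ dW_t^i ,
\]
where $U_0(z)=[z,e_0]$ and $U_i$ is the left-invariant field on $\exp\fn$ generated by $e_i$. These fields are polynomial. Each of their coordinates depends only on coordinates of smaller weight, so they are divergence free. Their brackets \eqref{eq:br} are, up to sign, the left-invariant fields of the corresponding elements of $\fn$. They therefore span $\bbR^D$ at every point.

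The flow is $z\mapsto\log(e^{-te_0}e^z\mathbf{S}_t)$, and it preserves volume. The flow and its inverse are polynomials of bounded degree, whose coefficients have moments of all orders, uniformly in $t\le1$. With these moment bounds, H\"ormander's condition implies that the inverse Malliavin matrix of $Z_1$ has moments of all orders \cite[Section 4]{hairer}. A smooth Wiener functional with this property has a Schwartz density \cite[Proposition 2.1.5]{nualart}.

We compute $g$ by a Galerkin method. Let $h_\alpha$ be the orthonormal Hermite functions on $\bbR^D$, and put $\|f\|_k^2=\sum_\alpha(1+|\alpha|)^k\langle f,h_\alpha\rangle^2$. This norm is equivalent to $\sum_{|\beta|+|\beta'|\le k}\|z^\beta\partial^{\beta'}f\|_{L^2}$. Since $|h_\alpha|\le1$, we have $\sup|f|\le C\|f\|_{D+1}$. Let $\cL=U_0+\frac12\sum_{i\ge1}U_i^2$, with semigroup $P_t$. There is an integer $c\ge1$ such that, for Schwartz $f$, all $k$ and $t\le1$,
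\[
\langle\cL f,f\rangle\le0,\qquad\|\cL f\|_0\le C\|f\|_c,\qquad\|P_tf\|_k\le C_k\|f\|_{ck}.
\]
The first bound holds because the fields are divergence free, and the second because they are polynomial. The third follows from the chain rule and a change of variables by the flow.

Fix $J\ge2$ and put $J'=J^{2c}$. Let $\cP$ be the orthogonal projection onto the Hermite functions of degree at most $J'$. For $|\alpha|\le J$, put $u_t=P_th_\alpha$ and $\tilde u_t=\exp(t\cP\cL\cP)h_\alpha$. Note that $u_1(0)=\langle g,h_\alpha\rangle$. We have
\[
\frac{d}{dt}(\cP u_t-\tilde u_t)=\cP\cL\cP(\cP u_t-\tilde u_t)+\cP\cL(I-\cP)u_t ,
\]
and $\exp(t\cP\cL\cP)$ is a contraction. So for $k\ge c$,
\[
\|\cP u_1-\tilde u_1\|_0\le C\sup_{t\le1}\|(I-\cP)u_t\|_c\le C_k(J')^{(c-k)/2}J^{ck/2}=C_kJ^{c^2-ck/2}.
\]
Passing to the norm $\|\cdot\|_{D+1}$ loses a fixed power of $J$, and $(I-\cP)u_1$ is bounded in the same way. As $k$ is arbitrary, $\tilde u_1(0)-\langle g,h_\alpha\rangle$ decays faster than every power of $J$, uniformly in $|\alpha|\le J$. The same holds for the uniform error in truncating the Hermite series of $g$ at degree $J$.

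The entries of $\cP\cL\cP$ follow from the recurrence relations of the $h_\alpha$. Its size and its norm are polynomial in $J$. A Taylor polynomial whose degree is polynomial in $J$ thus gives its exponential to within $2^{-J}$. So, for every $k$, we can compute $g(z)$ to within $C_kJ^{-k}$ at cost $CJ^{c'}$, where $c'$ does not depend on $k$. This proves the claim with $g$ in place of $g/\phi$.

Finally, $g/\phi\le C/|z|$, so we may return $0$ if $|z|\ge C/\eta$. Otherwise $1/\phi(z)\le C\eta^{-\nu-1}$, and it suffices to compute $g(z)$ to within $\eta^{\nu+2}/C$.
\end{proof}

\subsection{Concatenation}

Define the polynomial map $\pi:\fn^B\to\fn$ by
\[
S(\pi(z_1,\dots,z_B))=\delta_{B^{-1/2}}\big(S(z_1)\cdots S(z_B)\big).
\]
By Brownian scaling and the independence of increments, $\pi$ maps $g^{\otimes B}$ to $g$. Left and right translations of $\exp\fn$, and conjugation by $e^{te_0}$, have unipotent Jacobians in the coordinate $z$. In particular, for fixed $\bz=(z_1,\dots,z_{B-1})$, the map $v\mapsto\pi(\bz,v)$ is a bijection with Jacobian determinant $B^{-\nu/2}$. Its inverse $z\mapsto v(\bz,z)$ is polynomial in $(\bz,z)$.

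\begin{lem}\label{lem:conv}
Let $z_1,\dots,z_B$ be independent, one with density $\phi$ and the others with density $g$. Then $z=\pi(z_1,\dots,z_B)$ has density at most $C_0\phi$, where $C_0$ does not depend on $B$.
\end{lem}

\begin{proof}
Group the factors before and after the exceptional one. Then
\[
S(z)=\prod_{k=1}^3e^{t_ke_0}e^{\zeta_k},\qquad t_1+t_2+t_3=1 .
\]
Here the $\zeta_k$ are independent, and $\zeta_k$ is the dilation by $\sqrt{t_k}$ of a variable with density at most $C\phi$. If $t_k=0$ then $\zeta_k=0$. Otherwise $\zeta_k$ has density at most $C\min(t_k^{-\nu/2},\|\zeta\|^{-\nu-1})$. Given two of the $\zeta_k$, the map from the third to $z$ preserves volume.

Some $t_k$ is at least $1/3$, so the density of $z$ is bounded. By homogeneity, $\|z\|\le C(1+\max_k\|\zeta_k\|)$. Thus if $\|z\|\ge2C$, some $\|\zeta_k\|$ is at least $\|z\|/(2C)$. Conditioning on the other two variables shows that each of these three events contributes at most $C'\|z\|^{-\nu-1}$ to the density.
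\end{proof}

We now fix an integer $B\ge\max\{16,(8C_0)^4\}$. The uniformity of $C_0$ in $B$ is what keeps the required smoothness independent of the dimension.

\subsection{Coins}\label{app:coins}

A $p$-coin is a Bernoulli variable with mean $p$. We use two known devices.

\emph{The series method} \cite{devroye}. Suppose that $p\in[0,1]$ can be computed to within $\eta$ at cost $c\eta^{-1/2}$, for all $\eta\le1$. Draw a uniform $U$, and compute $p$ to within $2^{-k}$ for $k=1,2,\dots$, until it is known whether $U<p$. Stage $k+1$ is reached with probability at most $4\cdot2^{-k}$. So this gives a $p$-coin at expected cost $\mathcal{O}(c)$.

\emph{The linear Bernoulli factory} \cite{huber}. If it is known that $2p\le1-\beta$, a $2p$-coin can be generated from independent $p$-coins. The expected number of coins used, and of other operations, is $\mathcal{O}(1/\beta)$.

\section{Proof of Proposition \ref{prop:local}}\label{app:local}

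\subsection{Notations and Part (a)}

Let $(x,t)$ be admissible, and put
\[
t'=t/B,\qquad\epsilon=t^{5/4},\qquad\rho=t^{-1/q}.
\]
Then $H\le KH(\bar x)\le\rho$ on the ball of radius $2$ about $\bar x$. We write $O_*(t^\beta)$ for a quantity bounded by $C\rho^Ct^\beta$, where $C$ depends only on $(d,m,s)$ and not on $q$. Only finitely many such bounds are used. We choose $q$ so large that $C/q\le1/100$ for all of them, and then choose $t_0$ small. In particular, each such quantity is at most $t^{\beta-1/50}$.

Since $g/\phi\le C_q|z|^{-2q}$, both $\mu_t$ and $\mu_{t'}$ vanish for $|z|>\rho$ when $t_0$ is small. For $|z|\le\rho$ we have $\Phi_t(x,z)-x=O_*(t^{1/2})$. This gives the claim about the support. The claim about the mass follows from $g-\mu_t\le\epsilon\phi$.

For the trial, fix $C_g\ge\sup g/\phi$. Draw $z\sim\phi$ and $U$ uniform on $(0,C_g)$ until $U<g(z)/\phi(z)$, deciding each comparison by the series method. Return $\Phi_t(x,z)$ if $U>\epsilon$, and fail otherwise. The accepted pair has density $\phi(z)1\{0<u<g(z)/\phi(z)\}$, so success has density $\mu_t$ in $z$. The expected cost is bounded by Lemma \ref{lem:g}. This proves (a).

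\subsection{Matching the Fine and Coarse Endpoints}

Fix $\bz=(z_1,\dots,z_{B-1})$ with all $|z_i|\le\rho$. Put $x^{(0)}=x$ and $x^{(i)}=\Phi_{t'}(x^{(i-1)},z_i)$. As functions of the last noise variable $v$, the fine and coarse endpoints are
\[
F^f(v)=\Phi_{t'}(x^{(B-1)},v),\qquad F^c(v)=\Phi_t(x,\pi(\bz,v)).
\]

\begin{lem}\label{lem:cons}
On $\{|v|\le2\rho\}$, both $F^f-F^c$ and its derivative are $O_*(t^{(r+1)/2})$.
\end{lem}

\begin{proof}
Translate so that $x=0$. Let $\tilde V_i$ be the Taylor polynomial of $V_i$ at $0$ of degree $r-|i|$. Define $\tilde V_w$ and $\tilde\Phi$ from these fields, with exact derivatives. We have $V_i\in C^{r+1-|i|}$, and in $V_w$ this field is differentiated at most $|w|-|i|$ times. The forward differences have error $O_*(t^r)$. Hence, at points of size $O_*(t^{1/2})$, both $V_w^t$ and $V_w^{t'}$ equal $\tilde V_w+O_*(t^{(r+1-|w|)/2})$.

All the $x^{(i)}$ are such points, and $\tilde\Phi$ has Lipschitz constant $O_*(1)$ near them. So replacing $\Phi$ by $\tilde\Phi$ changes $F^f$ and $F^c$ by $O_*(t^{(r+1)/2})$.

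Now consider polynomials in the state whose coefficients lie in $\bbR[\lambda]/(\lambda^{r+1})$. The assignment $e_i\mapsto\lambda^{|i|}\tilde V_i$ defines an action of $\mathbb{T}$ on this ring. Lie elements act as derivations, so $S(z)$ acts as a ring automorphism. This automorphism sends $\mathrm{Id}$ to $\tilde\Phi_{\lambda^2}(\cdot,z)$, and hence sends $f$ to $f\circ\tilde\Phi_{\lambda^2}(\cdot,z)$. Therefore
\[
S(z_1)\cdots S(z_B)\,\mathrm{Id}\equiv\tilde\Phi_{\lambda^2}(\cdot,z_B)\circ\dots\circ\tilde\Phi_{\lambda^2}(\cdot,z_1)\pmod{\lambda^{r+1}}.
\]
At $\lambda=\sqrt{t'}$ the left side is $\tilde\Phi_t(\cdot,\pi(z_1,\dots,z_B))$. At the point $0$, the difference of the two sides is a fixed polynomial in $\lambda$, the $z_i$ and the Taylor coefficients, and it is divisible by $\lambda^{r+1}$. It is thus $O_*(t^{(r+1)/2})$.

The bound for the derivative follows because $F^f-F^c$ is a polynomial in $v$ of bounded degree.
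\end{proof}

\begin{lem}\label{lem:steer}
There is a smooth injective map $\Theta$ on $\{|v|\le2\rho\}$, depending measurably on $\bz$, whose image contains $\{|v|\le\rho\}$ and which satisfies
\[
F^f\circ\Theta=F^c,\qquad|\Theta(v)-v|+|\nabla\Theta(v)-I|=O_*(t^{3/2}).
\]
Both $\Theta(v)$ and $\nabla\Theta(v)$ can be computed to within $\eta$ at cost $\mathcal{O}(\log(1/(t\eta)))$.
\end{lem}

\begin{proof}
Write $\delta=\delta_{\sqrt{t'}}$. Then $F^f(v)=\Psi(\delta v)$, where
\[
\Psi(\zeta)=x^{(B-1)}+\sum_{1\le|w|\le r}(e^{t'e_0}e^\zeta)_w\,V^{t'}_w(x^{(B-1)})
\]
is a polynomial with coefficients $O_*(1)$. Let $\fn_s$ be the span of the brackets of weight at most $s$. Define $A:\fn_s\to\bbR^d$ by $A\ell=\sum_w\ell_wV_w^{t'}(x^{(B-1)})$. If $\ell$ is a bracket, then $A\ell$ is the corresponding element of $\mathcal{B}_s$ at $x^{(B-1)}$, up to an error $O_*(t^r)$. By Assumption \ref{ass:main}(ii), $A$ has the right inverse $A^+=A^T(AA^T)^{-1}=O_*(1)$. Moreover,
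\[
\nabla\Psi(\zeta)A^+=I+O_*(t^{1/2})\qquad\text{when }\zeta=O_*(t^{1/2}).
\]

It follows that the map
\[
u\mapsto u-\Psi(\delta v+A^+u)+F^c(v)
\]
has Lipschitz constant at most $1/2$ on $\{|u|\le t^{1/2}\}$. By Lemma \ref{lem:cons}, its value at $0$ is $O_*(t^{(r+1)/2})$. It therefore has a unique fixed point $u(v)=O_*(t^{(r+1)/2})$ in this ball, which is smooth in $v$. Put $\zeta=\delta v+A^+u(v)$. Differentiating $\Psi(\zeta)=F^c(v)$ gives
\begin{equation}\label{eq:du}
\nabla\Psi(\zeta)A^+\nabla u=\nabla(F^c-F^f)(v)+\big(\nabla\Psi(\delta v)-\nabla\Psi(\zeta)\big)\delta .
\end{equation}
Hence $\nabla u=O_*(t^{(r+1)/2})$ as well.

Set $\Theta(v)=v+\delta^{-1}A^+u(v)$, so that $F^f\circ\Theta=F^c$. On $\fn_s$ the map $\delta^{-1}$ has norm at most $(t')^{-s/2}$. Since $r+1-s=3$, the stated bounds follow. A map on a ball that is this close to the identity in $C^1$ is injective. Its image contains the ball of half the radius, by the contraction principle. Finally, the fixed point iteration converges geometrically, and \eqref{eq:du} gives $\nabla u$ from $u$. This proves measurability and the cost bound.
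\end{proof}

\subsection{The Increment Is Non-Negative}

Let $E=\{(\bz,v):|z_i|\le\rho\text{ for all }i,\ |v|\le2\rho\}$. Define three functions of $(\bz,v)$:
\[
f_0=g^{\otimes B},\qquad f_1=\mu_{t'}^{\otimes B},\qquad f_2=1_E\,\mu_{t'}(\Theta(v))\det\nabla\Theta(v)\prod_{i<B}\mu_{t'}(z_i).
\]
Their images under $\pi$ have densities
\[
\bar f_j(z)=B^{\nu/2}\int f_j(\bz,v(\bz,z))\,d\bz ,
\]
and $\bar f_0=g$. Statements about densities hold for almost every $z$, which is enough below.

Substitute $z_B=\Theta(v)$ in the integral that defines $M_{t'}^B(x,\cdot)$. By Lemma \ref{lem:steer}, this measure is the image of $\bar f_2(z)dz$ under $\Phi_t(x,\cdot)$. So $\Delta_t(x,\cdot)$ is the image under $\Phi_t(x,\cdot)$ of the signed density
\[
\kappa=\bar f_2-\mu_t .
\]

Put $\bphi(\bz)=\prod_{i<B}\phi(z_i)$. Replace the factors of $f_0$ one at a time, using $0\le g-\mu_{t'}\le B^{-5/4}\epsilon\phi$. With $g\le C\phi$, Lemma \ref{lem:conv} and the choice of $B$, this gives
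\begin{equation}\label{eq:f01}
0\le f_0-f_1\le C\epsilon\,\bphi(\bz),\qquad0\le g-\bar f_1\le C_0B^{-1/4}\epsilon\phi\le\epsilon\phi/8 .
\end{equation}
The functions $\mu_{t'}$ are bounded and Lipschitz, uniformly in $t$. So $f_2-f_1=O_*(t^{3/2})$ by Lemma \ref{lem:steer}. This difference vanishes off $E$. On $E$, the quantities $\pi(\bz,v)$, $1/\bphi(\bz)$ and $1/\phi(\pi(\bz,v))$ are $O_*(1)$. Therefore
\begin{equation}\label{eq:f12}
|f_2-f_1|\le O_*(t^{3/2})\,\bphi(\bz)\,\phi(\pi(\bz,v)),\qquad|\bar f_2-\bar f_1|\le\epsilon\phi/8 .
\end{equation}

Thus $|\bar f_2-g|\le\epsilon\phi/4$. Since $g-\mu_t=\min(g,\epsilon\phi)$, there are two overlapping cases:
\begin{itemize}
\item[(I)] where $g\ge\epsilon\phi/2$, we have $\kappa\ge\epsilon\phi/4$;
\item[(II)] where $g\le\epsilon\phi$, we have $\mu_t=0$ and $\kappa=\bar f_2\ge0$.
\end{itemize}
Hence $\Delta_t(x,\cdot)\ge0$. In both cases $\kappa\le2\epsilon\phi$.

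\subsection{A Trial for the Increment}

Draw $z\sim\phi$, and return $\Phi_t(x,z)$ with probability
\begin{equation}\label{eq:acc}
\frac{\kappa(z)}{t^{9/8}\phi(z)} .
\end{equation}
This is a trial for $t^{-9/8}\Delta_t(x,\cdot)$. It remains to generate the coin \eqref{eq:acc}.

The function $\kappa$ vanishes outside a ball of known radius $O_*(1)$, and there the trial fails at once. So assume that $z$ and $1/\phi(z)$ are $O_*(1)$. Compute $g(z)/\phi(z)$ to within $\epsilon/4$. If the result is at least $3\epsilon/4$, case (I) holds. Otherwise case (II) holds. In what follows, $\bz$ is drawn from $\bphi$ and $v=v(\bz,z)$.

\medskip\noindent\textbf{Case (I).} The variable
\[
Y=\min\{g(z),\epsilon\phi(z)\}+B^{\nu/2}\,\frac{(f_2-f_0)(\bz,v)}{\bphi(\bz)}
\]
has mean $\kappa(z)$. By \eqref{eq:f01} and \eqref{eq:f12}, $|Y|\le C_1\epsilon$ for a constant $C_1\ge1$. Drawing $\bz$ and then a coin with mean $\frac12(1-Y/(C_1\epsilon))$ gives a $p$-coin, where
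\[
2p=1-\frac{\kappa(z)}{C_1\epsilon}\le1-\frac{\phi(z)}{4C_1}.
\]
The linear factory produces a $2p$-coin from an expected number $O_*(1)$ of independent $p$-coins. Its complement has mean $\kappa(z)/(C_1\epsilon)$. Multiply the complement by an independent coin with the known mean $C_1\epsilon/(t^{9/8}\phi(z))$, which is $O_*(t^{1/8})$ and hence at most $1$. The product has mean \eqref{eq:acc}.

\medskip\noindent\textbf{Case (II).} Here $\kappa(z)$ may be zero, so the factory cannot be used. Instead take
\[
Y=B^{\nu/2}f_2(\bz,v)/\bphi(\bz),
\]
which is non-negative and has mean $\kappa(z)$. We claim that $Y\le t^{9/8}\phi(z)$. Given the claim, we draw $\bz$ and then a coin with mean $Y/(t^{9/8}\phi(z))$.

To prove the claim, we may assume that $(\bz,v)\in E$. The function $h(\bz)=f_0(\bz,v(\bz,z))$ on $\bbR^{D'}$, where $D'=D(B-1)$, is smooth and non-negative. Its integral is $B^{-\nu/2}g(z)\le\epsilon$. Take a bounded kernel on the unit ball with integral one and with vanishing moments of orders $1,\dots,j-1$. Integrating the Taylor expansion of $h$ against this kernel, rescaled to radius $\varrho$, gives
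\[
h(\bz)\le C_j\Big(\varrho^{-D'}\int h+\varrho^j\sup_{|\bz'-\bz|\le\varrho}|\nabla^jh(\bz')|\Big).
\]
Choose $\varrho=t^{1/(16D')}$ and $j=24D'$. The supremum is $O_*(1)$, because $g$ has bounded derivatives and $v(\bz,z)$ is polynomial. So $h(\bz)=O_*(t^{19/16})$. By \eqref{eq:f01} and \eqref{eq:f12}, $f_2\le f_0+O_*(t^{3/2})$. Hence $Y/\phi(z)=O_*(t^{19/16})$, which is at most $t^{9/8}$.

\medskip\noindent\textbf{Cost.} Each coin whose mean involves $Y$ is generated by the series method. To find that mean to within $\eta$, it suffices to compute $Y$ to within $\eta t^3$. Membership of $E$ is decided exactly. Given this, $Y$ is a uniformly Lipschitz function of the bounded quantities $g(z_i)/\phi(z_i)$, $g(z)$, $g(v)$ and, on $E$, $\mu_{t'}(\Theta(v))$ and $\det\nabla\Theta(v)$. By Lemma \ref{lem:steer}, and Lemma \ref{lem:g} with $\gamma=1/100$, the cost is $\mathcal{O}((\eta t^3)^{-1/100})$. So each such coin has expected cost $\mathcal{O}(t^{-3/100})$. The whole trial has expected cost $O_*(t^{-3/100})$, which is at most $Ct^{-1/16}$. This proves (b). \qed

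\begin{thebibliography}{99}
\bibitem{ab} {\sc Alfonsi}, A. \& {\sc Bally}, V. (2021). A generic construction for high order approximation schemes of semigroups using random grids. \emph{Numer. Math.}, {\bf 148}.
\bibitem{adh} {\sc Andrieu}, C., {\sc Doucet}, A. \& {\sc Holenstein}, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. B}, {\bf 72}.
\bibitem{br} {\sc Beskos}, A. \& {\sc Roberts}, G. O. (2005). Exact simulation of diffusions. \emph{Ann. Appl. Probab.}, {\bf 15}.
\bibitem{bjl} {\sc Blanchet}, J., {\sc Jin}, J. \& {\sc Liu}, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
\bibitem{bz} {\sc Blanchet}, J. \& {\sc Zhang}, F. (2020). Exact simulation for multivariate It\^o diffusions. \emph{Adv. Appl. Probab.}, {\bf 52}.
\bibitem{bh} {\sc Bouleau}, N. \& {\sc Hirsch}, F. (1991). \emph{Dirichlet Forms and Analysis on Wiener Space}. De Gruyter.
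\bibitem{cdg} {\sc C\'erou}, F., {\sc Del Moral}, P. \& {\sc Guyader}, A. (2011). A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 47}.
\bibitem{chada} {\sc Chada}, N. K., {\sc Franks}, J., {\sc Jasra}, A., {\sc Law}, K. J. H. \& {\sc Vihola}, M. (2018). Unbiased inference for discretely observed hidden Markov model diffusions. arXiv:1807.10259.
\bibitem{ccrz} {\sc Chen}, F., {\sc Chewi}, S., {\sc Rakhlin}, A. \& {\sc Zhang}, M. S. (2026). Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
\bibitem{davie} {\sc Davie}, A. M. Pathwise approximation of stochastic differential equations using coupling. Preprint.
\bibitem{delmoral} {\sc Del Moral}, P. (2004). \emph{Feynman--Kac Formulae}. Springer.
\bibitem{devroye} {\sc Devroye}, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.
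\bibitem{hairer} {\sc Hairer}, M. (2011). On Malliavin's proof of H\"ormander's theorem. \emph{Bull. Sci. Math.}, {\bf 135}.
\bibitem{huber} {\sc Huber}, M. (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.}, {\bf 25}.
\bibitem{ibg} {\sc Iguchi}, Y., {\sc Beskos}, A. \& {\sc Graham}, M. (2023). Parameter inference for degenerate diffusion processes. arXiv:2307.16485.
\bibitem{jt} {\sc Jacob}, P. E. \& {\sc Thiery}, A. H. (2015). On nonnegative unbiased estimators. \emph{Ann. Statist.}, {\bf 43}.
\bibitem{jkoz} {\sc Jasra}, A., {\sc Kamatani}, K., {\sc Osei}, P. P. \& {\sc Zhou}, Y. (2016). Multilevel particle filters: normalizing constant estimation. arXiv:1605.04963.
\bibitem{jly} {\sc Jasra}, A., {\sc Law}, K. \& {\sc Yu}, F. (2020). Unbiased filtering of a class of partially observed diffusions. arXiv:2002.03747.
\bibitem{np} {\sc Nacu}, \c{S}. \& {\sc Peres}, Y. (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, {\bf 15}.
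\bibitem{nualart} {\sc Nualart}, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd edition. Springer.
\bibitem{rg} {\sc Rhee}, C.-H. \& {\sc Glynn}, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, {\bf 63}.
\bibitem{rs} {\sc Rothschild}, L. P. \& {\sc Stein}, E. M. (1976). Hypoelliptic differential operators and nilpotent groups. \emph{Acta Math.}, {\bf 137}.
\bibitem{sv} {\sc Stroock}, D. W. \& {\sc Varadhan}, S. R. S. (1979). \emph{Multidimensional Diffusion Processes}. Springer.
\end{thebibliography}

\end{document}
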